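\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{obs}{Observation}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\SMC}{\mathrm{SMC}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\swap}{\mathrm{swap}}

\title{Moment Multicalibration without Mean Conditioning:\\
the Signature Sets the Sample Complexity}
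\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variances, covariances and higher moments do not average over pooled populations, and so they have been multicalibrated only jointly with means. We ask how many samples it takes to multicalibrate such a statistic by itself, to error $\eps$. For every statistic with a bounded unbiased estimate from two labels, the answer is $\eps^{-q/2-\Theta(1)}$, with absolute constants in the exponent. Here $q$ is the \emph{larger} of the numbers of positive and negative eigenvalues of the statistic's quadratic part. This is roughly the square root of what conditioning on means costs. Swap multicalibration depends instead on the \emph{sum} of the two numbers. It can therefore require almost quadratically more samples than ordinary multicalibration, although for means the two have the same rate. For central moments we find the exact exponents: the variance takes $\widetilde\Theta(\eps^{-7/2})$ samples, and each higher central moment takes $\widetilde\Theta(\eps^{-4})$.
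\end{abstract}

\section{Introduction}

Suppose that a model reports a variance of $v$ for a patient's response to a drug. It would be natural for her to conclude that, among the people in her demographic group who receive the same report, the response has variance about $v$. Asking for this on many overlapping groups is the variance analogue of multicalibration \citep{HKRR}.

\citet{JLPRV} noticed that the true conditional variance fails this requirement. If one person's label is surely $0$ and another's is surely $1$, then each has variance $0$, while the pair has variance $1/4$. Their remedy was to predict the mean as well and to condition on both predictions. \citet{NR23} then showed that, under mild conditions, the true value of a statistic is always calibrated exactly when the statistic is elicitable. Optimal rates are now known in both of the cases this leaves. Regular elicitable statistics take $\widetilde\Theta(\eps^{-3})$ samples \citep{CLNR}. A sequence of $j$ statistics, each identifiable given the earlier ones, takes $\widetilde\Theta(\eps^{-j-2})$ \citep{LBPK}.

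These results do not settle the original requirement. An approximately multicalibrated predictor need not be the true one, and it can separate the two people above by giving them slightly different reports. One way to do so is to write the predicted mean into the low-order digits of the predicted variance. The real question is \emph{how finely a population must be divided before a nonlinear statistic can be multicalibrated on it, and what this costs in data}.

We show that conditioning on means usually divides the population much more finely than necessary. More surprisingly, it is not even necessary that the people who share a report be safe to pool in every combination. A predictor can save an unbounded power of $1/\eps$ by using reports that are each inaccurate on some subgroup, provided that no single group finds many of them inaccurate.

\subsection{Overview of Our Approach and Results}

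\subsubsection{Signatures and Sample Complexity}

Call a statistic \emph{quadratic} if it has the form $\E[H(y,y')]$ for two independent labels and a bounded function $H$. Variances, covariances, Gini indices and Kendall's $\tau$ are examples. The quadratic part has $q$ eigenvalues of one sign and $p\le q$ of the other. Theorems \ref{thm:upper} and \ref{thm:lower} show that, with polynomially many groups, the sample complexity $n_\Gamma$ of any such statistic $\Gamma$ with $1\le q<\infty$ satisfies
\[
\tOm\big(\eps^{-q/2-5/2}\big)\ \le\ n_\Gamma\ \le\ \tO\big(\eps^{-q/2-9/2}\big).
\]
When $q=\infty$, as for Gini's mean difference and Kendall's $\tau$, no polynomial rate is possible.

In \emph{swap} multicalibration \citep{GKR}, the auditor may choose a different group for each report. Under a mild regularity condition, its exponent is exactly $3+(p+q)/2$. The table lists the exponent of $1/\eps$ in four examples. Its first numerical column is the cost of jointly multicalibrating the statistic and enough means to make it linear.

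\begin{center}
\begin{tabular}{lccc}
\toprule
Statistic & Mean conditioned & Ordinary & Swap\\
\midrule
Variance & $4$ & $7/2$ & $7/2$\\
Central moment of order $k\ge3$ & $4$ & $4$ & $4$\\
$\sum_{i\le d}\mathrm{Var}(y_i)$ & $d+3$ & $d/2+3$ & $d/2+3$\\
$\sum_{i\le d}\mathrm{Cov}(y_i,y_{d+i})$ & $d+3$ & in $[d/2+3,\ d/2+9/2]$ & $d+3$\\
\bottomrule
\end{tabular}
\end{center}

Thus mean conditioning is optimal for every central moment except the variance. The last row separates the two notions of multicalibration, by a ratio of exponents that tends to $2$.

\subsubsection{Pooling along Random Null Directions}

A quadratic statistic can be written as $w-Q(u)$, where $(u,w)$ is a vector of label expectations and $Q$ is a quadratic form. Pooling raises the statistic by $\E[Q(u-\bar u)]$. It is therefore safe to pool people whose vectors $u$ agree to within $\sqrt\eps$, and this gives the swap exponent.

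If $Q$ is indefinite, it vanishes on many $p$-dimensional subspaces. We pick one at random and pool everyone within $\sqrt\eps$ of a translate of it. There are only about $\eps^{-q/2}$ such pools. A subgroup of one pool can have error $\sqrt\eps$, but only if it sits off center across the pool's thin directions. A Fourier estimate shows that a fixed group cannot do this for a typical subspace, as long as the population is sufficiently spread out. A general population splits into spread-out parts and a small number of concentrated ones.

\subsubsection{Lower Bounds}

The difficulty in the lower bounds is that one group must expose errors at many reports at once. We take groups to be random unions of blocks, with each block included at a rate $\rho$. After clearing denominators, the expected signed error at any report is a polynomial in $\rho$. Extrapolating to $\rho=0$ lets us examine a few blocks in isolation, and we may choose these blocks separately for each report. We then build instances on which any report that survives this examination is concentrated on one feature vector, whose label distribution the learner must have estimated accurately.

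\subsection{Additional Related Work}

We measure calibration by evaluating the statistic on the pooled label distribution, following \citet{DKRRY} and \citet{NR23}. The impossibility theorem of the latter paper concerns the exact true predictor, so it is consistent with our upper bounds. Elicitation complexity \citep{FK} counts the real numbers needed to elicit a statistic exactly, and \citet{CFMW} study elicitation from several labels. Neither gives rates for multicalibration.

The closest results are those of \citet{CLNR} and \citet{LBPK}. From the former we borrow the idea of hiding bits in a staircase of label distributions and probing it with dyadic groups. Building on \citet{HLSS}, that paper also attains the rate $\eps^{-3}$ for the swap error, so no separation like ours occurs for means. Our statistical step (Lemma \ref{lem:learn}) is the standard online-to-batch argument of \citet{GJNPR}, \citet{NRRX} and \citet{CLNR}. The scale $\sqrt\eps$ is familiar from the approximation of convex bodies \citep{Dudley}. That random projections smooth a measure of high dimension is a classical principle \citep{Marstrand,Kaufman,PS}. Lemma \ref{lem:smooth} adapts its Fourier proof to projections along null subspaces.

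\section{Preliminaries}\label{sec:prelims}

Let $\cX$ be a countable feature domain, $\cY$ a label space, $\cP$ an unknown distribution on $\cX\times\cY$, and $\cG\subseteq2^\cX$ a finite collection of groups. A statistic $\Gamma$ assigns a real number to each distribution on $\cY$. A predictor $f$ is a randomized map from $\cX$ to a finite subset of $\R$.

\begin{definition}[Multicalibration]
For a group $G$ and a value $v$, let
\[
\mathrm{err}(G,v)=\Pr[x\in G,\ f(x)=v]\cdot\big|\Gamma\big(\text{law of $y$ given }x\in G,\ f(x)=v\big)-v\big|,
\]
taken to be $0$ if the event has probability $0$. The ordinary and swap multicalibration errors are
\[
\MC(f)=\max_{G\in\cG}\sum_v\mathrm{err}(G,v),\qquad \SMC(f)=\sum_v\max_{G\in\cG}\mathrm{err}(G,v).
\]
\end{definition}

\begin{definition}[Sample Complexity]
Let $n_\Gamma(\eps,B)$ be the least $n$ with the following property. For every $\cX$ and every $\cG$ with $|\cG|\le B$, there is a learner that, for every $\cP$, uses $n$ samples and achieves $\MC(f)\le\eps$ with probability at least $2/3$. Define $n^\swap_\Gamma\ge n_\Gamma$ in the same way from $\SMC$.

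We write $n_\Gamma=\tO(\eps^{-a})$ if $n_\Gamma(\eps,B)\le\eps^{-a}\,\mathrm{polylog}(1/\eps)\log B$ for all $B\ge2$. We write $n_\Gamma=\tOm(\eps^{-a})$ if $n_\Gamma(\eps,\eps^{-C})\ge\eps^{-a}/\mathrm{polylog}(1/\eps)$ for some constant $C$.
\end{definition}

Throughout, $\Gamma$ is fixed and $\eps$ is small. Constants, including those hidden in $\lesssim$, may depend on $\Gamma$.

\begin{remark}\label{rem:tags}
We may let a predictor output one of finitely many \emph{tags}, each carrying a value, and condition on the tag. Moving the values by at most $\eps$ to make them distinct gives an ordinary predictor and adds at most $\eps$ to either error. We use $\mathrm{poly}(1/\eps)$ tags, so $O(\log(1/\eps))$ digits suffice.
\end{remark}

A statistic is \emph{polynomial} if it is a polynomial in $z=\E[\phi(y)]$ for some bounded $\phi:\cY\to\R^D$. We then also write it as $\Gamma(z)$. It is Lipschitz on $K$, the closed convex hull of $\phi(\cY)$. The $k$th central moment on $\cY=[0,1]$ is polynomial, with $\phi(y)=(y,\dots,y^k)$.

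\begin{definition}[Signature]
A statistic is \emph{quadratic} if $\Gamma(P)=\iint H\,dP\,dP$ for a bounded symmetric measurable $H$. Consider the form $\sigma\mapsto-\iint H\,d\sigma\,d\sigma$ on finitely supported signed measures of total mass zero. Let $q$ and $p$ be the suprema of the dimensions of subspaces on which it is positive and negative definite, respectively. Replacing $\Gamma$ by $-\Gamma$ if needed, we assume $q\ge p$. We call $(q,p)$ the \emph{signature} and write $r=p+q$.
\end{definition}

If $q<\infty$, then after rescaling $\Gamma$ there is a bounded map $\phi=(u,w):\cY\to[0,1)^r\times\R$ such that
\begin{equation}\label{eq:normal}
\Gamma(u,w)=w-Q(u),\qquad Q(u)=|u_+|^2-|u_-|^2,\qquad u=(u_+,u_-)\in\R^q\times\R^p,
\end{equation}
and the functions $1,u_1,\dots,u_r$ are linearly independent (Appendix \ref{app:prelims}). We call $\Gamma$ \emph{regular} if $w$ is not in their span. All of the variance and covariance statistics in the table are regular.

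\begin{obs}\label{obs:mix}
If $\nu$ is a distribution over vectors $z=(u,w)$ with mean $\bar z=(\bar u,\bar w)$, then
\[
\Gamma(\bar z)-\E_\nu[\Gamma(z)]=\E_\nu[Q(u-\bar u)]=:V(\nu).
\]
\end{obs}

For a nonnegative measure $\mu$, we write $|\mu|$ for its total mass. We define $\mean(\mu)$ and $V(\mu)$ by first normalizing $\mu$ to have mass one.

\section{Achieving Multicalibration without Mean Conditioning}\label{sec:achieve}

In this section we imagine that $z(x)=\E[\phi(y)\mid x]$ is known and takes values in a finite set $Z\subset K$, with distribution $\pi$. Our task is to compress it into few tags. Section \ref{sec:finite} removes the assumption, at a cost of about $\eps^{-2}$ samples for each tag in a list.

\begin{definition}[Scheme]
A \emph{list} consists of functions $\kappa_c:Z\to[0,1]$ that sum to $1$, each with a value $v_c$. A \emph{scheme of size $N$} is a finitely supported distribution over lists of length at most $N$. Given $z$, it draws a list and outputs the tag $(\text{list},c)$ with probability $\kappa_c(z)$. Its \emph{distortion} on a nonnegative measure $\mu$ is
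\[
\Dist(\mu)=\E_{\text{list}}\sum_c|\kappa_c\mu|\cdot\big|\Gamma(\mean(\kappa_c\mu))-v_c\big|.
\]
\end{definition}

The error on a group $G$ is $\Dist(\mu_G)$, where $\mu_G(z)=\Pr[x\in G,\ z(x)=z]$. So it is enough to bound the distortion of every $\mu\le\pi$.

\subsection{Coarse Conditioning}

The $i$th \emph{layer} is the set $\{z\in Z: i\eps\le\Gamma(z)<(i+1)\eps\}$, and its value is $i\eps$. There are $O(1/\eps)$ nonempty layers.

\begin{lemma}\label{lem:coarse}
There is a partition of $Z$ into $N$ sets, with values $v_c$, such that every distribution $\nu$ on the $c$th set satisfies $|\Gamma(\mean(\nu))-v_c|=O(\eps)$. For a central moment, $N=O(\eps^{-2})$. For a quadratic statistic with $q<\infty$, $N=O(\eps^{-1-r/2})$.
\end{lemma}
\begin{proof}
Give each set the value of its layer. For a central moment, divide each layer into slabs on which the mean varies by at most $\eps$. On such a slab, $\Gamma$ is within $O(\eps)$ of the affine function obtained by freezing the mean; this is the observation of \citet{JLPRV}. For a quadratic statistic, divide each layer according to cubes of side $\sqrt\eps$ in $u$, and apply Observation \ref{obs:mix}.
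\end{proof}

\subsection{Random Null Projections}

For the rest of this section, $\Gamma$ is quadratic with $1\le p\le q<\infty$. Define
\begin{equation}\label{eq:s}
s=\begin{cases}q+2&\text{if }q\ge p+2,\\ q+3&\text{otherwise.}\end{cases}
\end{equation}
A \emph{seed} consists of a uniformly random $q\times p$ matrix $W$ with orthonormal columns and an independent uniform shift $\zeta\in[0,1)^q$. Let
\[
\Pi u=u_+-Wu_-,\qquad\Pi'u=u_++Wu_-,\qquad\text{so that}\qquad Q(u)=\langle\Pi u,\Pi'u\rangle.
\]
Fix a smooth, even, compactly supported $\chi\ge0$ on $\R^q$ whose integer translates sum to $1$. For example, mollify the indicator of the centered unit cube. At resolution $t$, we round $\Pi u$ at random using the functions
\begin{equation}\label{eq:kappa}
\kappa_j(u)=\chi(\Pi u/t-j-\zeta),\qquad j\in\mathbb Z^q.
\end{equation}
Only $O(t^{-q})$ of them are nonzero on $[0,1)^r$. Their supports have thickness about $t$, so the obvious bound on $|V(\kappa_j\mu)|$ is $O(t)$. The key lemma gains a second factor of $t$ on average.

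\begin{lemma}\label{lem:smooth}
Let $t\le1/2$ be a power of two. Let $\mu$ be a nonnegative measure on $[0,1)^r$ that gives mass $O(\ell^s)$ to every dyadic cube of side $\ell\in[t,1]$. Then
\[
\E_{W,\zeta}\sum_j|\kappa_j\mu|\cdot|V(\kappa_j\mu)|\ \lesssim\ t^2\sqrt{\log(1/t)}.
\]
\end{lemma}
\begin{proof}
\textbf{Linearizing.} For any distribution $\nu$ and any $c\in\R^q$,
\[
V(\nu)=\E_\nu\langle\Pi u-c,\ \Pi'u-\Pi'\bar u\rangle.
\]
Each coordinate of $\Pi'u-\Pi'\bar u$ is a combination of $1,u_1,\dots,u_r$ with bounded coefficients. For $i\le q$ and $g\in\{1,u_1,\dots,u_r\}$, define
\[
\chi_i(a)=a_i\,\chi(a),\qquad F_{i,g}(c)=\int\chi_i\big((\Pi u-c)/t\big)\,g(u)\,d\mu(u).
\]
Taking $c=t(j+\zeta)$ gives $|\kappa_j\mu|\,|V(\kappa_j\mu)|\lesssim t\sum_{i,g}|F_{i,g}(c)|$. Summing over $j$ and averaging over $\zeta$ turns the right side into $t^{1-q}\sum_{i,g}\|F_{i,g}\|_1$.

Each $F_{i,g}$ is supported in a ball of constant radius, so $\|F_{i,g}\|_1\lesssim\|F_{i,g}\|_2$. By Plancherel's theorem and Jensen's inequality, it suffices to prove that
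\begin{equation}\label{eq:goal}
t^2\,\E_W\int_{\R^q}|\widehat{\chi_i}(t\xi)|^2\,\big|\widehat{g\mu}(\xi,-W^\top\xi)\big|^2\,d\xi\ \lesssim\ t^4\log(1/t).
\end{equation}

\medskip\noindent\textbf{Energy in a ball.} Let $R\ge1$. The indicator of any ball $\mathcal B\subset\R^r$ of radius $R$ is at most a constant times a Gaussian of width $R$ with the same center. Since $|g|\le1$, this gives
\begin{equation}\label{eq:energy}
\int_{\mathcal B}|\widehat{g\mu}|^2\ \lesssim\ R^r\iint e^{-R^2|u-u'|^2/4}\,d\mu(u)\,d\mu(u')\ \lesssim\ R^r\max(1/R,t)^s.
\end{equation}
The last step sums over dyadic cubes of side comparable to $\max(1/R,t)$, and uses $|\mu|=O(1)$.

\medskip\noindent\textbf{Averaging over $W$.} Let $R\le|\xi|\le2R$, and put $\iota=s-q-2\in\{0,1\}$. The vector $W^\top\xi$ is distributed as $|\xi|$ times the first $p$ coordinates of a uniform point on the unit sphere of $\R^q$. We claim that it lands in any given unit ball with probability $O(R^{\iota-p})$.

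The first $m<q$ coordinates of such a point have density proportional to $(1-|a|^2)^{(q-m-2)/2}$, which is bounded when $m\le q-2$. If $q\ge p+2$, the claim follows by taking $m=p$. If $q=p+1$, take $m=p-1$. If $q=p$, use the fact that a spherical cap of radius $1/R$ has measure $O(R^{1-p})$.

Let $\vartheta$ be smooth and compactly supported on $\R^p$, and equal to $1$ on $[0,1]^p$. Then $g\mu=\vartheta(u_-)\,g\mu$, so the Cauchy--Schwarz inequality gives
\[
|\widehat{g\mu}(\xi,\omega_0)|^2\lesssim\int_{\R^p}|\widehat{g\mu}(\xi,\omega)|^2\,|\widehat\vartheta(\omega_0-\omega)|\,d\omega.
\]
By the claim and the rapid decay of $\widehat\vartheta$,
\[
\E_W|\widehat\vartheta(-W^\top\xi-\omega)|\lesssim R^{\iota-p}(1+|\omega|/R)^{-p-1}.
\]
Integrate over $\xi$ and $\omega$, cover the domain by balls of radius $R$, and apply \eqref{eq:energy} to each ball. Since $\iota-p+r=s-2$, we obtain
\begin{equation}\label{eq:shell}
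\E_W\int_{R\le|\xi|\le2R}\big|\widehat{g\mu}(\xi,-W^\top\xi)\big|^2d\xi\ \lesssim\ R^{-2}\max(1,tR)^s.
\end{equation}

\medskip\noindent\textbf{Summing over frequencies.} The function $\chi_i$ is odd, smooth and compactly supported, so $|\widehat{\chi_i}(t\xi)|^2\lesssim t^2|\xi|^2(1+t|\xi|)^{-s-1}$. The ball $|\xi|\le1$ therefore contributes $O(t^4)$ to the left side of \eqref{eq:goal}. By \eqref{eq:shell}, the shell at radius $R$ contributes $O(t^4/(1+tR))$. Summing over $R=1,2,4,\dots$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Arbitrary Populations}

The distribution $\pi$ need not be spread out, so we first cut it into pieces that are. Let $\delta$ be the power of two in $(\sqrt\eps/2,\sqrt\eps]$. A \emph{box of side $\ell$} is the part of a layer in which $u$ lies in a given dyadic cube of side $\ell\in[\delta,1]$.

A designation of certain boxes as \emph{heavy} is \emph{valid} if three conditions hold. All nonempty boxes of side $1$ are heavy. Every heavy box of side $\ell<1$ has $\pi$-mass at least $\eps\ell^s/2$. Every other box has $\pi$-mass at most $2\eps\ell^s$.

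\begin{alg}[NullProjection]\label{alg:null}
Given the heavy boxes and a vector $z=(u,w)$:
\begin{enumerate}
\item Draw a seed $(W,\zeta)$ and round it to a fixed $\eps^2$-net of the set of seeds.
\item Find the smallest heavy box $A$ that contains $z$, and let $\ell$ be its side.
\item If $\ell=\delta$, set $j=0$. Otherwise, rescale the cube of $A$ to $[0,1)^r$ and draw $j$ with the probabilities \eqref{eq:kappa}, at resolution $t=\delta/\ell$.
\item Output the tag $(\text{seed},A,j)$. Its value is that of the layer of $A$.
\end{enumerate}
\end{alg}

\begin{theorem}\label{thm:scheme}
For any valid designation, Algorithm \ref{alg:null} is a scheme of size $O(\eps^{-1-s/2})$, with one list per seed. It satisfies $\Dist(\mu)=O(\eps\log^{3/2}(1/\eps))$ for every $0\le\mu\le\pi$.
\end{theorem}
\begin{proof}
\textbf{Size.} There are $O(\eps^{-1}\ell^{-s})$ heavy boxes of side $\ell$, and each uses $O((\ell/\delta)^q)$ indices $j$. Since $s>q$, the sum over dyadic $\ell$ is $O(\eps^{-1}\delta^{-s})$.

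\medskip\noindent\textbf{Distortion.} Each tag is used within a single layer. By Observation \ref{obs:mix},
\[
\Dist(\mu)\le\eps+\E\sum_c|\kappa_c\mu|\,|V(\kappa_c\mu)|.
\]
The quantity $|\mu'|V(\mu')$ is Lipschitz in $\mu'$ with respect to total variation. Rounding the seed changes the measures $\kappa_c\mu$ by $O(\eps^2/\delta)$ in total, so we may ignore the rounding. Boxes of side $\delta$ together contribute $O(\delta^2)$.

Now let $A$ be heavy with side $\ell>\delta$, and let $\mu_A$ be the restriction of $\mu$ to the points that Step 2 assigns to $A$. Consider a box of side $\ell'<\ell$ within the cube of $A$. If it is heavy, it has no $\mu_A$-mass. Otherwise it has $\mu_A$-mass at most $2\eps(\ell')^s$. In particular $|\mu_A|=O(\eps\ell^s)$.

Hence $\mu_A/(\eps\ell^s)$, rescaled to the unit cube, satisfies the hypothesis of Lemma \ref{lem:smooth}. Undoing the rescaling multiplies $V$ by $\ell^2$, so $A$ contributes at most a constant times
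\[
\eps\ell^s\cdot\ell^2\cdot(\delta/\ell)^2\sqrt{\log(1/\eps)}.
\]
The heavy boxes of side $\ell$ therefore contribute $O(\delta^2\sqrt{\log(1/\eps)})$ in all, and there are $O(\log(1/\eps))$ values of $\ell$.
\end{proof}

\section{Implementation with a Finite Sample}\label{sec:finite}

We cannot afford to multicalibrate the whole vector $z$. We need only a forecast of $z$ that is unbiased after compression. The following standard lemma supplies one, and Appendix \ref{app:finite} proves it. From now on, $Z$ is an $\eps$-net of $K$ in the $\ell_1$ norm.

\begin{lemma}\label{lem:learn}
Let $\cT$ be a finite set of tests $T:\cX\times Z\to[-1,1]^D$. From $O(\eps^{-2}\log(2|\cT|))$ samples, one can learn a randomized map $x\mapsto z\in Z$ such that, with probability at least $0.9$, every $T\in\cT$ satisfies $\E\langle T(x,z),\phi(y)-z\rangle\le2\eps$.
\end{lemma}

\begin{theorem}\label{thm:upper}
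The following upper bounds hold.
\begin{enumerate}
\item If $\Gamma$ is quadratic with $q<\infty$, then $n_\Gamma=\tO(\eps^{-3-s/2})$, where $s\le q+3$ is given by \eqref{eq:s}.
\item If $\Gamma$ is quadratic with $q<\infty$, then $n^\swap_\Gamma=\tO(\eps^{-3-(p+q)/2})$.
\item If $\Gamma$ is a central moment, then $n^\swap_\Gamma=\tO(\eps^{-4})$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part 1.} If $p=0$, this follows from Part 2, so let $p\ge1$. Let $N=O(\eps^{-1-s/2})$ be the size bound from Theorem \ref{thm:scheme}. A list of Algorithm \ref{alg:null} is determined by a rounded seed and at most $N$ heavy boxes. There are polynomially many seeds and boxes, so at most $\exp(O(N\log(1/\eps)))$ lists can arise, whatever $\pi$ turns out to be. Apply Lemma \ref{lem:learn} to the tests
\[
T(x,z)=\mathbf 1[x\in G]\sum_c\kappa_c(z)\,\sigma_c,
\]
over all such lists, all $G\in\cG$, and all signs $\sigma_c\in\{\pm1\}^D$. This takes $O(\eps^{-2}(N\log(1/\eps)+\log|\cG|))$ samples. For every list and group, it gives
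\begin{equation}\label{eq:bias}
\sum_c\big\|\E\big[\mathbf 1[x\in G]\,\kappa_c(z)\,(\phi(y)-z)\big]\big\|_1\le2\eps.
\end{equation}

Let $\pi$ be the distribution of the learned forecast $z$. Draw $O(N\log(1/\eps))$ fresh points, and call a box of side $\ell<1$ heavy if its empirical mass is at least $\eps\ell^s$. By a multiplicative Chernoff bound and a union bound, this designation is valid with probability at least $0.9$.

The predictor applies Algorithm \ref{alg:null} to $z$. Since $\Gamma$ is Lipschitz on $K$, inequality \eqref{eq:bias} shows that its error on $G$ is at most $O(\eps)+\Dist(\mu_G)$, where $\mu_G\le\pi$ is the distribution of $z$ restricted to the event $x\in G$. Now apply Theorem \ref{thm:scheme} and Remark \ref{rem:tags}, and shrink $\eps$ by a polylogarithmic factor.

\medskip\noindent\textbf{Parts 2 and 3.} Let $\kappa_c$ be the indicators of the $N$ sets in Lemma \ref{lem:coarse}, and use the tests $\sum_c\mathbf 1[x\in G_c]\kappa_c(z)\sigma_c$. With $O(\eps^{-2}N\log(2|\cG|))$ samples, \eqref{eq:bias} holds even when the group depends on $c$. Lemma \ref{lem:coarse} applies to every distribution on each set, so the swap error is $O(\eps)$.
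\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{The Hard Instances}

A \emph{slice} is an affine family of label distributions $P_z$ on a fixed finite set, indexed by $z=(u,w)$ near $0\in\R^m\times\R$. We require that $P_0$ have full support on this set, and that $\Gamma(z):=\Gamma(P_z)$ be a polynomial of degree at most $k$, where $k\ge2$, with $\partial_w\Gamma(0)=1$. By subtracting a constant we assume that $\Gamma(0)=0$.

Let $c>0$ be a small constant, let $\eta\to0$, and write $L=\log(1/\eta)$. Given a set $U\subset\R^m$ of $\mathrm{poly}(1/\eta)$ points within $O(c)$ of the origin, let
\[
\cX=U\times\{1,\dots,\lfloor c/\eta\rfloor\},
\]
with the uniform distribution. For hidden signs $\theta\in\{\pm1\}^\cX$, the point $x=(u,i)$ has label distribution $P_{z_x}$. Here $z_x=(u,w_x)$, and $w_x$ is the solution near $0$ of
\[
\Gamma(z_x)=(4i+\theta_x)\,\eta.
\]
A \emph{column} is the set of points with a given $u$. A \emph{column block} is the part of a column in which $i$ lies in a dyadic interval. We identify each subset of $U$ with the union of its columns.

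Each value $v$ of a predictor defines a \emph{cell}, with probability $\pi_v$ and conditional feature distribution $\nu=\nu_v$. For $S\subseteq\cX$, let $\bar z_S=\E_\nu[z_x\mid x\in S]$. The pooled label distribution on $S$ is then $P_{\bar z_S}$. Let $\widetilde\Gamma(z_1,\dots,z_k)$ be the symmetric function, affine in each argument, that equals $\Gamma(z)-v$ when all arguments equal $z$. Define
\begin{equation}\label{eq:Phi}
\Phi_v(S)=\nu(S)^k\big(\Gamma(\bar z_S)-v\big)=\sum_{x_1,\dots,x_k\in S}\nu(x_1)\cdots\nu(x_k)\,\widetilde\Gamma(z_{x_1},\dots,z_{x_k}).
\end{equation}
Note that $\pi_v|\Phi_v(S)|\le\mathrm{err}(S,v)$.

\begin{definition}[Rigidity]
Let $\cS\subseteq2^\cX$ contain all column blocks. A cell is \emph{$\tau$-good} if $|\Phi_v(S)|\le\tau$ for all $S\in\cS$. The pair $(U,\cS)$ is \emph{rigid} if the following holds for $\tau=\eta L^{-C}$, with $C$ a large enough constant: for every $\theta$, every $\tau$-good cell gives mass $\Omega(1/L)$ to some column.
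\end{definition}

We will use an elementary fact, proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:tree}
Let a set of mass $m_0>0$ be recursively split in two, to depth $O(L)$, and let $J$ be a constant. Then either some leaf has mass $\Omega(m_0/L)$, or there are $J$ disjoint nodes that each have mass $\Omega(m_0/L)$.
\end{lemma}

\begin{lemma}\label{lem:samples}
Let $(U,\cS)$ be rigid and let $C$ be a large enough constant. Suppose that for every $\theta$, with probability at least $2/3$, a learner outputs a predictor satisfying
\begin{equation}\label{eq:small}
\sum_v\pi_v\max_{S\in\cS}|\Phi_v(S)|\le\eta L^{-C}/10.
\end{equation}
Then the learner uses $\Omega(|U|\,\eta^{-3}/L)$ samples.
\end{lemma}
\begin{proof}
Under \eqref{eq:small}, cells of total probability at least $0.9$ are $\tau$-good, for $\tau=\eta L^{-C}$. Fix such a cell and a column of mass $\Omega(1/L)$.

Every $S\in\cS$ of mass $\Omega(L^{-2})$ has $|\Gamma(\bar z_S)-v|<\eta$. Since $\Gamma$ increases with $w$, two disjoint blocks of one column have values $\Gamma(\bar z_S)$ that differ by at least $2\eta$. They cannot both have mass $\Omega(L^{-2})$. By Lemma \ref{lem:tree}, some single point has mass $\Omega(L^{-2})$.

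It follows that the point $x=(u,i)$ of largest mass in the cell satisfies $|(4i+\theta_x)\eta-v|<\eta$. Thus the sign of $v-4i\eta$ is a correct guess of $\theta_x$. For any cell, this point and this guess are determined by the predictor alone. The expected total probability of the cells that guess wrongly is at most $1/3+(2/3)(0.1)=0.4$.

Now let $\theta$ be uniform, and suppose that $n\le c'|\cX|/(\eta^2L)$ for a small constant $c'$. By a Chernoff bound, with probability $1-o(1)$ each $x$ is sampled at most $2c'/(\eta^2L)$ times. Each of its labels adds a term of size $O(\eta)$ and mean $O(\eta^2)$ to the posterior log odds of $\theta_x$. By Hoeffding's inequality and a union bound over $\cX$, all of these log odds lie in $[-0.1,0.1]$ with probability at least $0.99$. On this event, every guess is wrong with posterior probability at least $0.47$. Since $0.99\cdot0.47>0.4$, this is a contradiction.
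\end{proof}

\subsection{Isolating Blocks with Ordinary Groups}

Condition \eqref{eq:small} chooses a set separately for each value, as the swap error does. The next lemma derives it from the ordinary error, provided that the sets come from only a few partitions.

\begin{lemma}\label{lem:isolate}
Fix $M$ partitions of $\cX$, and let $\cS$ consist of all unions of at most $k$ of their blocks. There is a collection $\cG$ of $\mathrm{poly}(M,|\cX|)$ groups such that, for every $\theta$ and every predictor $f$,
\[
\sum_v\pi_v\max_{S\in\cS}|\Phi_v(S)|\ \lesssim\ M^k\cdot\MC(f).
\]
\end{lemma}
\begin{proof}
Construct a random group as follows. Draw $\rho$ uniformly from a fixed set of $k^2+1$ dyadic rationals in $(0,1)$. In each of $k$ independent rounds, choose one of the partitions uniformly and mark each of its blocks with probability $\rho$, using $(k+1)$-wise independent marks. Let $G$ be the union of all marked blocks. If the marks come from a random polynomial of degree at most $k$ over a binary field, then $G$ has polynomially many possible values. These form $\cG$.

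Fix a value $v$ and a set $S=S_1\cup\dots\cup S_k\in\cS$, repeating blocks if necessary. Let $E_\rho$ be the event that $\rho$ is drawn and that, for each $j$, round $j$ chooses the partition of $S_j$ and marks $S_j$. It has probability $\Omega(M^{-k})$.

Given $E_\rho$, the remaining marks in each round are $k$-wise independent. Whether $x_1,\dots,x_k$ all lie in $G$ depends on at most $k$ marks per round. The conditional probability of this is therefore a polynomial in $\rho$ of degree at most $k^2$. Its value at $\rho=0$ is $\mathbf 1[x_1,\dots,x_k\in S]$.

By \eqref{eq:Phi}, $\E[\Phi_v(G)\mid E_\rho]$ is a polynomial in $\rho$ of degree at most $k^2$, with constant term $\Phi_v(S)$. Lagrange interpolation gives
\[
|\Phi_v(S)|\lesssim\max_\rho\big|\E[\Phi_v(G)\mid E_\rho]\big|\lesssim M^k\,\E|\Phi_v(G)|.
\]
The right side does not depend on $S$. Finally, $\sum_v\pi_v\E|\Phi_v(G)|\le\E\sum_v\mathrm{err}(G,v)\le\MC(f)$.
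\end{proof}

\subsection{Rigid Sets}

In the next two lemmas, $\cS$ has the form required by Lemma \ref{lem:isolate}, with $M=O(L^2)$. The partitions always include the $O(L)$ partitions into column blocks.

For disjoint blocks $S$ and $S'$, let $\lambda=\nu(S)/\nu(S\cup S')$ and define
\[
\mathrm{gap}(S,S')=\Gamma(\bar z_{S\cup S'})-\lambda\Gamma(\bar z_S)-(1-\lambda)\Gamma(\bar z_{S'}).
\]
If both blocks have mass $\Omega(L^{-2})$ in a $\tau$-good cell, then
\begin{equation}\label{eq:gap}
\lambda(1-\lambda)=\Omega(L^{-2})\qquad\text{and}\qquad|\mathrm{gap}(S,S')|=O(\tau L^{2k}).
\end{equation}

\begin{lemma}\label{lem:definite}
Suppose that $\nabla_u\Gamma(0)=0$ and that the $m\times m$ Hessian $\nabla_u^2\Gamma(0)$ is definite. Then there is a rigid pair with $|U|=\Omega(\eta^{-m/2})$.
\end{lemma}
\begin{proof}
Let $U$ be the grid of spacing $\sqrt\eta$ in $[0,c]^m$. Split it recursively by halving one coordinate at a time, and use the levels of this tree as partitions. The convex hulls of disjoint nodes are at distance at least $\sqrt\eta$.

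If a good cell has no column of mass $\Omega(1/L)$, then Lemma \ref{lem:tree} gives disjoint nodes $S,S'$ of mass $\Omega(1/L)$. Write $\bar z_S-\bar z_{S'}=(\Delta u,\Delta w)$, so that $|\Delta u|\ge\sqrt\eta$. At both means, $\Gamma$ is within $\eta$ of $v$. The mean value theorem then gives $|\Delta w|=O(c|\Delta u|+\eta)$.

Consequently, along the segment between the means, parametrized by $[0,1]$, the second derivative of $\Gamma$ has constant sign and size $\Omega(|\Delta u|^2)$. So $|\mathrm{gap}(S,S')|=\Omega(\eta L^{-2})$, which contradicts \eqref{eq:gap} for large $C$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Suppose that $u=(a,b)$ and $\Gamma=w-ab-F(a)$, where either $F=0$ or $F'''(0)\ne0$. Then there is a rigid pair with $|U|=\Omega(1/\eta)$.
\end{lemma}
\begin{proof}
\textbf{The set.} If $F\ne0$, let $h=\eta^{1/3}/L$, and consider the \emph{strips} $a\in[2jh,(2j+1)h]$ contained in $[0,c]$. On strip $j$ we have $F(a)=c_ja^2+(\text{affine})+O(h^3)$, with $c_j$ bounded. Setting $b'=b+c_ja$ there gives
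\begin{equation}\label{eq:strip}
\Gamma=(\text{affine})-ab'+O(\eta L^{-3}).
\end{equation}
If $F=0$, use the single strip $[0,c]$, with $b'=b$.

Let $\Lambda=\{\sqrt\eta\,(i+i'\sqrt2,\ i-i'\sqrt2):i,i'\in\mathbb Z\}$. Distinct points of this lattice satisfy $|\Delta a\,\Delta b'|\ge\eta$. The lattice is preserved when we multiply one coordinate by $(1+\sqrt2)^2$ and divide the other by the same number. Any axis-parallel rectangle can be made nearly square by such maps, so one of area $A\gg\eta$ contains $\Theta(A/\eta)$ lattice points. Let $U$ consist, in each strip, of the points with $(a,b')\in\Lambda$ and $0\le b'\le c$. Then $|U|=\Theta(1/\eta)$.

We use two kinds of partition. The first are the levels of a tree that repeatedly halves the sequence of strips. The second divide every strip by a grid of $\frac\alpha8\times\frac\beta8$ rectangles in the coordinates $(a,b')$, for powers of two $\alpha,\beta\in[\eta,1]$. Now fix a $\tau$-good cell.

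\medskip\noindent\textbf{Some strip has mass $\Omega(1/L)$.} This is trivial if $F=0$. Otherwise, if it fails, Lemma \ref{lem:tree} gives $k+3$ disjoint nodes of mass $\Omega(1/L)$. For any $k$ of them, inclusion--exclusion in \eqref{eq:Phi} gives
\[
\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\Phi_v\Big(\bigcup_{j\in I}S_j\Big)=k!\,\prod_{j}\nu(S_j)\cdot\widetilde\Gamma(\bar z_{S_1},\dots,\bar z_{S_k}).
\]
Each such value of $\widetilde\Gamma$ is therefore $O(\tau L^k)$.

Assign two nodes to each of the first three arguments of $\widetilde\Gamma$, and one node to each remaining argument. Take the difference in each of the first three arguments. This eliminates all terms of $\Gamma-v$ of degree at most two. What remains is
\[
-\Delta a_1\,\Delta a_2\,\Delta a_3\left(\frac{F'''(0)}{k(k-1)(k-2)}+O(c)\right).
\]
Disjoint nodes are at least $h$ apart in $a$, so this has size $\Omega(h^3)=\Omega(\eta L^{-3})$. For large $C$, that is a contradiction.

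\medskip\noindent\textbf{Inside the strip.} Restrict attention to a strip of mass $m_0=\Omega(1/L)$. Let $m(\alpha,\beta)$ be the largest mass of a half-open $\alpha\times\beta$ rectangle, so that $m(1,1)=m_0$. Put $\gamma=m_0/(2\log_2(2/\eta))$. Starting from $\alpha=\beta=1$, halve $\alpha$ or $\beta$ whenever this lowers $m(\alpha,\beta)$ by at most $\gamma$. If we reach $\alpha\beta<\eta$, stop. The best rectangle then has mass at least $m_0/2$ and contains one lattice point, so we have the required column.

Otherwise we are stuck at some $\alpha\beta\ge\eta$, with a best rectangle $A$. At most $81$ rectangles of the $\frac\alpha8\times\frac\beta8$ grid meet $A$. Call one of these \emph{large} if it has mass at least $\gamma/81$. The large ones cover all but $\gamma$ of the mass of $A$. Since $\alpha$ cannot be halved, two of them have $a$-indices that differ by at least $4$. Likewise, two have $b'$-indices that differ by at least $4$.

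We claim that some two large rectangles differ by at least $2$ in both indices. Take two whose $a$-indices differ by at least $4$. If their $b'$-indices differ by at least $2$, we are done. If not, some third large rectangle differs from both by at least $2$ in its $b'$-index. It also differs from one of them by at least $2$ in its $a$-index, which proves the claim.

The means of this pair satisfy $|\Delta a\,\Delta b'|\ge\alpha\beta/64\ge\eta/64$. By \eqref{eq:strip}, their gap is $\lambda(1-\lambda)\Delta a\,\Delta b'+O(\eta L^{-3})$, which has size $\Omega(\eta L^{-2})$. This contradicts \eqref{eq:gap}.
\end{proof}

For the swap error we can take $\cG=\cS$, so $\cS$ need not come from few partitions. In particular it can contain halfspaces in every direction, and this brings the full rank into play.

\begin{lemma}\label{lem:swap}
Suppose that $\Gamma=w-Q(u)$, with $Q$ a nondegenerate quadratic form on $\R^r$. Then there is a rigid pair with $|U|=\Omega(\eta^{-r/2})$ and $|\cS|=\mathrm{poly}(1/\eta)$.
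\end{lemma}
\begin{proof}
Let $U$ consist of $\lceil\eta^{-r/2}\rceil$ independent uniform points of $[0,c]^r$. Almost surely, no hyperplane contains more than $r$ of them. With high probability, every convex set of volume at most $\eta^{r/2}$ contains $O(L)$ of them. To see this, take the largest simplex spanned by points of $U$ in the set. All points of $U$ in the set lie in a constant dilate of this simplex, of volume $O(1/|U|)$. A Chernoff bound for the other points and a union bound over the $|U|^{r+1}$ simplices give the claim. Fix such a $U$.

Let $\cS$ consist of the column blocks and all Boolean combinations of two halfspaces in $u$. There are polynomially many. Fix a $\tau$-good cell, with $k=2$ and $\bar u=\E_\nu[u]$. For a halfspace $S$, let $e_S=\E_\nu[\mathbf 1_S\cdot(u-\bar u)]$.

Two halfspaces $S,S'$ divide $\cX$ into at most four parts. For functions $g,g'$ that are constant on these parts, consider the symmetric bilinear form
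\[
\sum_{x,x'}\nu(x)\nu(x')\,g(x)g'(x')\,\widetilde\Gamma(z_x,z_{x'}).
\]
By \eqref{eq:Phi}, it has size at most $\tau$ whenever $g=g'$ is an indicator. By polarization, it is $O(\tau)$ whenever $|g|,|g'|\le1$. Take $g=\mathbf 1_S-\nu(S)$ and $g'=\mathbf 1_{S'}-\nu(S')$. The affine terms cancel, and we get $|Q(e_S,e_{S'})|=O(\tau)$, where $Q(\cdot,\cdot)$ is the bilinear form of $Q$. Taking Gram determinants, any $r$ of the vectors $e_S$ have determinant $O(\tau^{r/2})$.

For every $\xi\in\R^r$ we have $\E_\nu|\langle\xi,u-\bar u\rangle|=2\max_S\langle\xi,e_S\rangle$. If the vectors $e_S$ do not span $\R^r$, then $u$ lies in a hyperplane $\nu$-almost surely, and some column has mass at least $1/r$.

Otherwise, choose $e_1,\dots,e_r$ among them with the largest absolute determinant, and let $\xi_1,\dots,\xi_r$ be the dual basis. Cramer's rule gives $|\langle\xi_i,e_S\rangle|\le1$ for all $S$, and so $\E_\nu|\langle\xi_i,u-\bar u\rangle|\le2$. By Markov's inequality, at least half of the mass lies in $\bar u+\sum_i[-4r,4r]\,e_i$. This set has volume $O(\tau^{r/2})$, so it contains $O(L)$ points of $U$. One of their columns has mass $\Omega(1/L)$.
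\end{proof}

\subsection{Sample Complexity Bounds}

\begin{theorem}\label{thm:lower}
The following lower bounds hold.
\begin{enumerate}
\item If $\Gamma$ is quadratic with $1\le q<\infty$, then $n_\Gamma=\tOm(\eps^{-3-(q-1)/2})$. If it is also regular, then $n_\Gamma=\tOm(\eps^{-3-q/2})$. If $q=\infty$, then $n_\Gamma=\tOm(\eps^{-a})$ for every $a$.
\item If $\Gamma$ is a central moment of order $k\ge3$, or a regular quadratic statistic of signature $(1,1)$, then $n_\Gamma=\tOm(\eps^{-4})$.
\item If $\Gamma$ is a regular quadratic statistic with $q\ge1$, then $n^\swap_\Gamma=\tOm(\eps^{-3-(p+q)/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eps=\eta L^{-C'}$ for a large constant $C'$. For the pairs in Lemmas \ref{lem:definite} and \ref{lem:saddle}, Lemma \ref{lem:isolate} shows that $\MC(f)\le\eps$ implies \eqref{eq:small}. For the pair in Lemma \ref{lem:swap}, $\SMC(f)\le\eps$ with $\cG=\cS$ implies it directly. In each case, Lemma \ref{lem:samples} gives the bound $\tOm(|U|\eps^{-3})$. It remains to exhibit the slices.

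If $1,\phi_1,\dots,\phi_D$ are linearly independent, we can choose $D+1$ labels with affinely independent images under $\phi$. The distributions with full support on these labels are then affinely parametrized by $\E[\phi(y)]$, which ranges over an open simplex.

\medskip\noindent\textbf{Regular quadratic statistics.} Center the coordinates at a point of this simplex and absorb the linear terms into $w$. This gives a slice with $\Gamma=w-Q(u)$. Apply Lemma \ref{lem:definite} on $u_-=0$ for Part 1, Lemma \ref{lem:saddle} with $F=0$ for Part 2, and Lemma \ref{lem:swap} for Part 3.

\medskip\noindent\textbf{General quadratic statistics.} For any finite $q'$ with $1\le q'\le q$, there is a $q'$-dimensional affine family of distributions, with a common finite support, on which $\Gamma$ has negative definite Hessian. Center it at a point where the gradient is nonzero, and let $u$ parametrize the kernel of the gradient. Lemma \ref{lem:definite} applies with $m=q'-1$.

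\medskip\noindent\textbf{Central moments.} Write $M_j=\E[y^j]$, and vary only $M_1$, $M_{k-1}$ and $M_k$. Then
\[
\Gamma=M_k-kM_1M_{k-1}+R(M_1),
\]
where $R$ is a polynomial with leading term $(-1)^{k-1}(k-1)M_1^k$. Center at a point where $R'''\ne0$. Let $a$ and $b$ be the displacements of $M_1$ and $kM_{k-1}$, and absorb the linear terms into $w$. Lemma \ref{lem:saddle} applies.
\end{proof}

The variance is regular with signature $(1,0)$. The last two statistics in the table are regular with signatures $(d,0)$ and $(d,d)$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore give all of the entries in its last two columns.

\begin{remark}
In the hard instances, a good cell has a point of conditional mass $\Omega(L^{-2})$, so $\pi_v=O(L^2/|\cX|)$. A multicalibrated variance predictor may therefore need $\tOm(\eps^{-3/2})$ distinct values, even if the distribution is known. The extra digits in Remark \ref{rem:tags} cannot be avoided.
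\end{remark}

We have not found the exact exponent for every signature. For regular indefinite statistics of rank at least three, our bounds differ by up to $3/2$. They separate ordinary from swap multicalibration whenever $p\ge4$, and show that the two rates agree when $p=0$ or $p=q=1$. We do not know what happens at signature $(2,1)$. Our predictors are also randomized, and we have not addressed running time. \citet{NR26} show that randomization is unnecessary for means, and it would be interesting to know whether that remains true here.

\appendix

\section{Details and Proofs from Section \ref{sec:prelims}}\label{app:prelims}

We derive the normal form \eqref{eq:normal}. Take the quotient of the finitely supported signed measures of mass zero by the radical of the bilinear form $-\iint H\,d\sigma\,d\sigma'$. By Sylvester's law of inertia, the quotient is $\R^r$ with the form $Q$.

Fix a label $y_0$, and let $u(y)$ be the class of the point mass at $y$ minus the point mass at $y_0$. These vectors span $\R^r$ and $u(y_0)=0$, so $1,u_1,\dots,u_r$ are linearly independent. The pairings of $u(y)$ with a fixed basis are bounded because $H$ is, so $u$ is bounded. With $w(y)=2H(y,y_0)-H(y_0,y_0)$, we have
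\[
H(y,y')=\tfrac12\big(w(y)+w(y')\big)-Q(u(y),u(y')).
\]
Hence $\Gamma=\E[w]-Q(\E[u])$. Rescaling $\Gamma$ rescales $u$, and translating $u$ changes $w$ by an affine function of $u$. So we may assume that $u(y)\in[0,1)^r$.

\section{Details and Proofs from Section \ref{sec:finite}}\label{app:finite}

\begin{proof}[Proof of Lemma \ref{lem:learn}]
Process the samples in order, and run exponential weights over $\cT$. Let $T_i$ be the weighted average of the tests before sample $i$. For any $x$ and any $a\in K$, the net point $z$ nearest to $a$ satisfies $\langle T_i(x,z),a-z\rangle\le\eps$. By the minimax theorem, there is a distribution $f_i(x)$ on $Z$ such that
\[
\E_{z\sim f_i(x)}\langle T_i(x,z),a-z\rangle\le\eps\qquad\text{for all }a\in K.
\]
Give each test $T$ the bounded reward $\E_{z\sim f_i(x_i)}\langle T(x_i,z),\phi(y_i)-z\rangle$. The weighted average reward is at most $\eps$ in every round. By the regret bound for exponential weights, each test has average reward at most $\eps+O(\sqrt{\log(2|\cT|)/n})$.

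The conditional expectation of a reward, given the earlier samples, is the population value of that test for $f_i$. By Azuma's inequality and a union bound, with probability at least $0.9$ the averages of these population values obey a bound of the same form. Output the uniform mixture of $f_1,\dots,f_n$.
\end{proof}

\section{Details and Proofs from Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Let the tree have depth $d$, and put $\gamma=m_0/(J(d+2))$. Consider the minimal nodes of mass at least $\gamma$. They are disjoint, and we are done if one is a leaf or if there are at least $J$ of them.

Otherwise each has mass less than $2\gamma$. Any point outside them lies in a node of mass less than $\gamma$ whose parent is a proper ancestor of one of them. Each minimal node accounts for at most $d$ such nodes. The total mass is then less than $J(d+2)\gamma=m_0$, a contradiction.
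\end{proof}

\end{document}
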